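# Sharp Thresholds for Variable Selection in High-dimensional Finite Mixtures of Varying Coefficient Regressions with Touching Components

Claude

*Autonomous unpublished manuscript*

SUMMARY: Finite mixtures of varying coefficient regressions (FM-VCR) describe hidden subpopulations whose covariate effects change with an index variable. The available oracle theorem for these models assumes a fixed number of covariates, a known order, and components that never meet. We remove all three assumptions and determine how large an effect must be to be selected. With $d$ covariates, $n$ observations and no separation condition, the active covariates can be recovered exactly when the signal is at least of order $(\log d/n)^{1/4}$. When the components have contact of order below their smoothness, one estimator recovers the mixture order and the support of every component. It equals its oracle version and is asymptotically normal wherever the components are distinct. Its signal requirement is optimal up to a constant for all pairwise contacts and for balanced contacts of any multiplicity. With contact of higher order, the component supports are not identifiable. The dimension may grow as $\log d=o(n)$.

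KEYWORDS: finite mixture of regressions, high-dimensional data, minimax threshold, oracle property, singular Fisher information

## 1. Introduction

A finite mixture of regressions lets the effect of covariates $X\in\mathbb R^d$ on a response $Y$ differ among unobserved subpopulations. In an FM-VCR model, the effects, dispersions and subpopulation sizes also depend on an index $U$, such as age. Variable selection then asks which covariates matter, and in which subpopulations.

Khalili et al. (2023) addressed this question by penalized local-kernel likelihood. Their Theorem 2 shows that a suitable local maximizer is uniformly sparse, close to the oracle estimator, and asymptotically normal. It takes $d$ and the signals as fixed and the order as known, and the authors leave high dimensions open. It also requires nonsingular Fisher information at every index value. This fails whenever two component curves meet, for example when subpopulations diverge from a common baseline.

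In this paper we prove the three conclusions for a new estimator, allowing $\log d=o(n)$, unknown order, shrinking signals, and components that cross or touch. We also identify the smallest signal that permits selection. Suppose the coefficients have Hölder smoothness $\alpha$, at most $k\ge2$ curves meet at once, and their contact has order at most $m<\alpha$. Put
$$\mu=m(k-1),\qquad \gamma=\max(\alpha,\mu).$$
Under a balance condition, which is automatic for $k=2$, the minimax threshold for the squared $L_2$ norm of a nonzero coefficient is
$$r_n^2=\Big(\frac{\log d}{n}\Big)^{\frac{2\gamma+1}{2\gamma+2\mu+1}}+n^{-\frac{2\alpha+2m+1}{2\alpha+2m+4\mu+1}}.\tag{1}$$
The first term is the cost of finding an active covariate. The second is the cost of assigning it to the correct components.

Selection in mixtures with constant coefficients was studied by Khalili and Chen (2007), and high-dimensional estimation by Städler et al. (2010) and Wang et al. (2023). The closest recent work is Khalili et al. (2026), who allow an overspecified order with constant coefficients and fixed dimension. For SCAD and MCP, their conditions require signals much larger than $(\log n/n)^{1/4}$. Wei et al. (2011) and Klopp and Pensky (2015) treat high-dimensional varying coefficients with one component. Huang et al. (2018) and Zhao et al. (2026) develop inference for varying coefficient mixtures in fixed dimension with nonsingular information. Aragam and Yang (2023) prove consistency for mixtures of intersecting regression functions. None of these gives selection thresholds for components that meet.

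We borrow several ideas. Strong identifiability is due to Chen (1995), and was extended to higher orders by Heinrich and Kahn (2018) and to regression by Do et al. (2022). Comparing mixing measures through polynomials, and matching moments for lower bounds, follow Lindsay (1989), Heinrich and Kahn (2018) and Wu and Yang (2020). Taking the simplest model that passes multiscale residual checks follows Davies and Kovac (2001), with a scale calibration in the spirit of Dümbgen and Spokoiny (2001).

## 2. Sparse FM-VCR models

We observe $n$ independent copies of $(U,X,Y)\in[0,1]\times\mathbb R^d\times\mathbb R$. Given $(U,X)=(u,x)$, the response has density
$$\sum_{j=1}^C\pi_j(u)\,f\{y;x^\top\beta_j(u),\phi_j(u)\}\tag{2}$$
with respect to a measure $\nu$. The family $f$ is known and includes the link function. The parameter $\phi_j(u)$ lies in a compact box $\Phi$ and may contain a dispersion, an intercept, or both.

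Write $\psi$ for the model, $\theta_j=(\beta_j,\phi_j)$ for its atoms, and $G_u=\sum_j\pi_j(u)\delta_{\theta_j(u)}$ for its mixing measure. Let $S_j=\{l:\beta_{jl}\not\equiv0\}$. The *active set* is $S(\psi)=\bigcup_jS_j$. The *pattern* is the multiset $\{S_1,\dots,S_C\}$, which also determines the order. The *signal* is
$$\rho(\psi)=\min\{\|\beta_{jl}\|_2:\ j\le C,\ l\in S_j\},\qquad \min\emptyset=\infty.$$

Fix $\alpha>1$, integers $s\ge1$ and $1\le k\le\bar C$, and constants $L\ge1>c>0$. The Hölder norm of a function is the sum of the sup norms of its derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ and the Hölder seminorm, of exponent $\alpha+1-\lceil\alpha\rceil$, of the last one. Let $\mathcal P_k$ be the class of models satisfying the following.

**(M1)** $C\le\bar C$, $|S(\psi)|\le s$, $\pi_j\ge c$, and every coordinate of $(\pi_j,\theta_j)$ has Hölder norm at most $L$.

**(M2)** At every $u$, any $k+1$ of the atoms have diameter at least $c$.

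For $k=\bar C$, (M2) is empty and no separation is imposed. For an integer $1\le m<\alpha$, let $\mathcal P_{k,m}\subset\mathcal P_k$ consist of the models with contact of order at most $m$:

**(M3)** $\sum_{r=0}^m|\theta_i^{(r)}(u)-\theta_j^{(r)}(u)|\ge c$ for all $u$ and $i\ne j$.

A model is *balanced* if nearby atoms are at comparable distances:

**(M4)** At every $u$ and for distinct $i,i',j$, if $|\theta_i-\theta_j|<c/2$ then $|\theta_i-\theta_j|\le|\theta_{i'}-\theta_j|/c$.

When $k\le2$, (M2) implies (M4). The case $m=1$ is the transversality condition of Huang et al. (2018) and Khalili et al. (2023). Every fixed transversal model satisfying (M1) is a balanced member of $\mathcal P_{\bar C,1}$ for small $c$. Indeed, it has finitely many crossings, and all curves meeting at one of them separate at a linear rate.

For an interval $I$, with left endpoint $u_I$, define the gaps
$$T_{ij}(I)=\sup_I|\theta_i-\theta_j|,\quad T_\psi(I)=1\wedge\min_{i\ne j}T_{ij}(I),\quad \delta_\psi(u)=1\wedge\min_{i\ne j}|\theta_i(u)-\theta_j(u)|.$$

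## 3. Simultaneous estimation and variable selection

**Generalized moments.** Let $F(y;\eta,\phi)$ be the distribution function of $f$. For a covariate set $A$ with $|A|\le2s$, take finitely many dyadic cubes $\mathcal B_a\subset[0,1]^A$ and numbers $y_a$. Lemma 3 supplies a suitable list, which does not depend on $n$ or $d$. For $S(\psi)\subset A$, put
$$F_a(\theta)=\int_{\mathcal B_a}F(y_a;x^\top\beta_A,\phi)\,dx,\qquad M_a(u;\psi)=\int F_a\,dG_u.$$

Given a level $\zeta\ge1$, partition $[0,1]\times[0,1]^A$ into dyadic cells. Their length in $u$ is $\ell\asymp(\zeta/n)^{1/2}$ and their side in $x$ is of order $(\zeta/n)^{1/(8s)}$. In each cell, regress $1\{Y_i\le y_a\}$ by least squares on the polynomials in $X_{iA}$ of degree less than $4s$, using zero if the fit is not unique. Let $\widehat M_a(u)$ be the integral of the fit over $\mathcal B_a$. Define
$$\|g\|_I=\max_a\sup_{v\in I}\Big|\int_{u_I}^vg_a(u)\,du\Big|,\qquad D_{A,\psi}(I)=\frac n{|I|}\,\|\widehat M-M(\cdot\,;\psi)\|_I^2.$$
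Only dyadic intervals of length at least $\ell$ are used below. Choose a constant $K_0$ and a confidence parameter $z\in[1,\log n]$.

**Step 1: the active set.** Use $\zeta=z+\log d$. Let $\mathcal C_1$ contain those $\psi\in\mathcal P_k$ for which
$$\sum_{J\in\mathcal J}\{D_{A,\psi}(J)-K_0\log(e/|J|)\}\le K_0(z+\log d)\tag{3}$$
for every $A\supset S(\psi)$ with $|A|\le2s$ and every family $\mathcal J$ of disjoint dyadic intervals. Let $\widehat S$ be a smallest active set among the members of $\mathcal C_1$. This step does not use $m$.

**Step 2: the order and pattern.** Use $\zeta=z$, and set
$$\tau=(z/n)^{1/(2\alpha+2m+4\mu+1)}.$$
Let $\mathcal C_2(A)$ contain those $\psi\in\mathcal P_{k,m}$ with $S(\psi)\subset A$ for which
$$D_{A,\psi}(I)\le K_0\Big\{z+\log\frac{\tau+T_\psi(I)^{1/m}}{|I|}\Big\}\quad\text{whenever }|I|\le\tau.\tag{4}$$
Let $\widehat\psi$ minimize $\sum_j|S_j|$ over $\mathcal C_2(\widehat S)$. In both steps, ties and empty sets are handled by any fixed rule.

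**Step 3: local likelihood.** Let $l_i(\vartheta)$ be the log of (2) at observation $i$, for the selected pattern and constant free parameters $\vartheta$. For a kernel $W$ and bandwidth $h_n$, let $\widehat\vartheta(u)$ maximize
$$\frac1{nh_n}\sum_i l_i(\vartheta)\,W\{(U_i-u)/h_n\}\tag{5}$$
within distance $1/\log n$ of $\widehat\psi(u)$.

The *oracle* is given the true pattern, and hence the true active set $S^0$. It picks a member of $\mathcal C_2(S^0)$ with that pattern, by the same tie-breaking rule, and then runs Step 3.

## 4. Large-sample theory

A superscript $0$ marks the true model. Conditions (SI) and (R1)–(R3) are stated in Appendices A and B, and all proofs are in Appendix D.

Throughout, $K_0$ is a sufficiently large constant, $n$ is sufficiently large, and $\log d\le\varepsilon n$ for a small constant $\varepsilon$. Constants depend only on $K_0$, the family, and the quantities fixed in Section 2. Put
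$$a_n=\Big(\frac{\log d}n\Big)^{\frac{2\gamma+1}{2\gamma+2\mu+1}},\qquad 
\xi_n=\begin{cases}(\log n/n)^{(2\alpha+1)/(2\alpha+2\mu+1)},&k\ge2,\\ (\log n/n)^{2\alpha/(2\alpha+1)},&k=1.\end{cases}$$

THEOREM 1: *(Recovery of the active set) Assume (SI) and (R1). There is a constant $K$ such that $P(\widehat S=S^0)\ge1-e^{-z}/2$ in each of the following cases:*

*(i) $\psi^0\in\mathcal P_k$ and $\rho^2(\psi^0)\ge K\{(z+\log d)/n\}^{1/2}$;*

*(ii) $\psi^0\in\mathcal P_{k,m}$ and $\rho^2(\psi^0)\ge K(a_n+\xi_n)$.*

Part (i) allows components to coincide on whole intervals, so it needs no identifiable labels. Under (M3) the labels can be recovered as well, which gives our main result.

THEOREM 2: *Assume (SI) and (R1), and let $\psi^0\in\mathcal P_{k,m}$. Put $b_n=\tau^{2\alpha+2m+1}$ if $k\ge2$ and $\psi^0$ is balanced, and $b_n=\tau^{2m}$ otherwise. There is a constant $K$ such that, if*
$$\rho^2(\psi^0)\ge K(a_n+b_n),\tag{6}$$
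*then (i) and (ii) hold together with probability at least $1-e^{-z}$.*

*(i) Order selection and uniform sparsity: every minimizer in Step 2 has order $C^0$ and, after one relabelling, $S_j=S_j^0$ for all $j$.*

*(ii) Oracle property: $\widehat\psi$ and $\widehat\vartheta(u)$ equal their oracle versions, simultaneously for all $u$.*

*(iii) Asymptotic normality: if also $z\to\infty$ and (R2) holds at $u_0$, then after relabelling*
$$\sqrt{nh_n}\Big\{\widehat\vartheta(u_0)-\vartheta^0-\frac{h_n^2\int v^2W(v)dv}{2p_U(u_0)}\,\mathcal I^{-1}\Gamma''(u_0)\Big\}\to N\Big(0,\frac{\int W^2}{p_U(u_0)}\,\mathcal I^{-1}\Big).$$

For a fixed true submodel, (6) holds for large $n$ whenever $\log d=o(n)$. The limit in (iii) is the oracle limit of Khalili et al. (2023), and it needs nonsingular information only at $u_0$. For balanced models with $k\ge2$ and fixed $z$, we have $a_n+b_n\asymp r_n^2$. The next theorem shows that this cannot be improved.

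THEOREM 3: *(Optimality) Let $k\ge2$, $s\ge2$ and $d\ge3$, with $L$ large and $c$ small enough. Let $(U,X)$ be uniform on $[0,1]^{1+d}$ and assume (R3). There is a constant $\varepsilon'>0$ for which the following hold.*

*(i) Every estimator of the active set errs with probability at least $1/3$ at some $\psi\in\mathcal P_k$ with $\rho^2(\psi)\ge\varepsilon'(\log d/n)^{1/2}$.*

*(ii) Every estimator of the pattern errs with probability at least $1/3$ at some balanced $\psi\in\mathcal P_{k,m}$ with $\rho^2(\psi)\ge\varepsilon'r_n^2$.*

*(iii) There are two models in $\mathcal P_k$, both with $\delta_\psi(u)=|u-1/2|^{\lceil\alpha\rceil}$, that have the same distribution and different patterns.*

Thus Theorem 1(i), the threshold (1), and the restriction $m<\alpha$ are all sharp. Applying (ii) to $\lfloor e^{\varepsilon n}\rfloor$ of the covariates shows that $\log d=o(n)$ is necessary if every fixed signal level is to be detected.

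For $\alpha=3$, which corresponds to the smoothness assumed by Khalili et al. (2023), the thresholds include these cases.

| Contact | Threshold for $\rho^2$ |
|---|---|
| Two curves crossing ($k=2$, $m=1$) | $(\log d/n)^{7/9}+n^{-9/13}$ |
| Two curves tangent ($k=2$, $m=2$) | $(\log d/n)^{7/11}+n^{-11/19}$ |
| Three curves tangent ($k=3$, $m=2$) | $(\log d/n)^{9/17}+n^{-11/27}$ |

The exponent of $\log d/n$ changes form at $\mu=\alpha$. Near a contact, the first-order effects of a covariate can almost cancel across components. When $\mu>\alpha$, its squared effect, which cannot cancel, becomes visible first.

## 5. Discussion

Variable selection in FM-VCR models remains possible with exponentially many covariates and singular information, and its difficulty is governed by the order and multiplicity of contact.

The results have several limits. The estimator is not the penalized EM estimator of Khalili et al. (2023). It uses the class constants, and we make no claim about its computational cost. The bounds $s$ and $\bar C$ are fixed. Conditions (SI) and (R1) replace those authors' likelihood and design conditions and are not implied by them. In particular, Gaussian components with both an unknown intercept and an unknown variance are covered only for $k=1$. Finally, for unbalanced contacts of three or more curves, we have shown (6) to be sharp only when $a_n\gtrsim\tau^{2m}$.

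## Appendix A. Identifiability condition

**(SI)** For each $y$, $F(y;\eta,\phi)$ is infinitely differentiable on a neighbourhood of $\mathbb R\times\Phi$. For every $p\le2s$ and any distinct points of $[-L,L]^p\times\Phi$, at most $2\bar C$ in number, the functions
$$(x,y)\mapsto\partial_\theta^\kappa F(y;x^\top\beta,\phi),\qquad|\kappa|\le2k-1,$$
evaluated at these points are jointly linearly independent on $[0,1]^p\times\mathbb R$.

## Appendix B. Regularity conditions

**(R1)** For every $A$ with $|A|\le2s$, the law of $(U,X_A)$ restricted to $[0,1]^{1+|A|}$ has a density between $c$ and $1/c$.

No smoothness or tail condition on the design is needed for selection.

**(R2)** The law of $(U,X_{S^0},Y)$ is fixed, $u_0\in(0,1)$, and $\delta_{\psi^0}(u_0)>0$. Let $l(\vartheta)$ be the log density of the true submodel and $\vartheta^0$ its parameter at $u_0$.

- Near $\vartheta^0$, $l$ is three times continuously differentiable. Its first three derivatives have an envelope whose third moment given $U=u$ is bounded near $u_0$.
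- The density $p_U$ of $U$ is continuous at $u_0$.
- At $\vartheta^0$, both $E(l'l'^\top\mid U=u)$ and $-E(l''\mid U=u)$ tend to a positive definite matrix $\mathcal I$ as $u\to u_0$.
- The function $\Gamma(u)=p_U(u)E\{l'(\vartheta^0)\mid U=u\}$ is twice continuously differentiable near $u_0$, with $\Gamma(u_0)=0$.
- The kernel $W$ is a bounded symmetric density of compact support, $nh_n/\log^2n\to\infty$, and $nh_n^5=O(1)$.

**(R3)** For some $\phi_*\in\Phi$, $f(y;\eta,\phi_*)$ is positive and smooth in $\eta$. The integrals $\int\{\partial_\eta^rf(y;\eta,\phi_*)\}^2/f(y;0,\phi_*)\,d\nu$ are bounded for $\eta$ near $0$ and $r\le2k-1$.

## Appendix C. Examples of the family $f$

Consider Gaussian components with mean $x^\top\beta+\iota$ and variance $\varsigma$. Differentiate a linear relation in (SI) with respect to $y$ and integrate against $e^{\lambda y}$. This gives
$$\sum_jQ_j(\lambda x,\lambda,\lambda^2/2)\exp\{\lambda(x^\top\beta_j+\iota_j)+\lambda^2\varsigma_j/2\}=0,$$
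where the polynomials $Q_j$, of degree at most $2k-1$, carry the coefficients of the relation. For $x$ outside finitely many hyperplanes, the exponentials have different growth rates as $\lambda\to\infty$. Hence $Q_j(\lambda x,\lambda,\lambda^2/2)\equiv0$ for each $j$.

This forces $Q_j=0$, and so proves (SI), if there is no intercept, if the variance is known, or if $k=1$. The same argument with factorial moments proves (SI) for log-linear Poisson components with an intercept. Both families satisfy (R3).

## Appendix D. Proofs

We write $\lesssim$ for inequality up to a constant. Outside the proof of Theorem 2(iii), all $o(\cdot)$ terms are uniform in the models, $d$ and $z$. Unless marked otherwise, $\delta$, $T$ and $T_{ij}$ refer to $\psi^0$. Since $2m+4\mu=2m(2k-1)$ and $m<\alpha$, comparison of exponents gives
$$\Big(\frac z{n\tau}\Big)^{1/2}=\tau^{\alpha+m(2k-1)},\qquad\xi_n=o(b_n).\tag{A.1}$$

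LEMMA 1: *Let $g$ have Hölder norm $\lesssim1$, and let $I$ have length $h$. If $E\subset I$ has measure $\gtrsim h$, then for integers $0\le r<\alpha$,*
$$h^r\sup_I|g^{(r)}|\lesssim h^\alpha+\sup_E|g|.$$
*If $I'\subset I$ is an interval of length $\gtrsim h$, then*
$$\sup_I|g|\lesssim h^\alpha+\max_{0\le r<\alpha}\Big|\frac1h\int_{I'}g(u)\Big(\frac{u-u_I}h\Big)^rdu\Big|.$$

*Proof.* Replace $g$ by its Taylor polynomial of degree $\lceil\alpha\rceil-1$ at $u_I$. This changes the $r$th derivative by $O(h^{\alpha-r})$. After rescaling $I$ to $[0,1]$, both claims follow from the equivalence of norms on polynomials of bounded degree. For the first, interpolate at $\lceil\alpha\rceil$ points of $E$ whose spacings are $\gtrsim h$. ∎

LEMMA 2: *Let $\psi^0\in\mathcal P_{k,m}$.*

*(a) For $0<x\le1$, the set $\{\delta\le x^m\}$ is covered by $O(1)$ intervals of length $x$. Hence $\int_0^1(1+\delta^{1/m}/x)^{-p}du\lesssim x$ for each $p>1$.*

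*(b) For every interval $I$, we have $T_{ij}(I)\gtrsim|I|^m$ and $\sup_I|(\theta_i^0-\theta_j^0)'|\lesssim T_{ij}(I)/|I|$. Any subinterval $I'$ of length $\gtrsim|I|$ has $T_{ij}(I')\asymp T_{ij}(I)$. On some such subinterval, $|\theta_i^0-\theta_j^0|\asymp T_{ij}(I)$ for all pairs simultaneously.*

*(c) If disjoint intervals $J$ satisfy $|J|^{2\alpha+1}T(J)^{2k-2}\le\log n/n$, then $\sum_J|J|^{2\alpha+1}\lesssim\xi_n$.*

*Proof.* (a) We may assume $x$ is small. Fix a pair of curves. Derivatives of order at most $m$ are equicontinuous. By (M3), $[0,1]$ therefore splits into $O(1)$ intervals, on each of which some coordinate $g$ of $\theta_i^0-\theta_j^0$ has $|g^{(r)}|\gtrsim1$ for some $r\le m$.

If $r=0$, the sublevel set misses that interval. Otherwise, Rolle's theorem shows that $\{|g|\le x^m\}$ has $O(1)$ components there. On a component of length $\lambda$, an $r$th finite difference gives $\lambda^r\lesssim x^m$, so $\lambda\lesssim x$. The integral bound follows by summing over dyadic values of $\delta^{1/m}/x$.

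(b) Since $\delta\le T_{ij}(I)$ on $I$, part (a) gives $T_{ij}(I)\gtrsim|I|^m\ge|I|^\alpha$. Lemma 1 then gives the derivative bound and the comparison with subintervals. By the derivative bound, one pair stays at distance at least $T_{ij}(I)/2$ on a subinterval of proportional length. Repeat inside that subinterval for each remaining pair.

(c) For $k=1$, each $|J|^{2\alpha}\le\xi_n$. For $k\ge2$, put $x=(\log n/n)^{1/(2\alpha+2\mu+1)}$. The bounds $T(J)\gtrsim|J|^m$ and $T(J)\ge\delta(u)$ give, for $u\in J$,
$$|J|^{2\alpha}\lesssim x^{2\alpha}\{1+\delta(u)^{1/m}/x\}^{-4\alpha\mu/(2\alpha+1)}.$$
Integrate and use (a), noting that $4\alpha\mu>2\alpha+1$. ∎

The next lemma converts closeness of generalized moments into closeness of mixing measures, even when atoms collide.

LEMMA 3: *Under (SI), the pairs $(\mathcal B_a,y_a)$ can be chosen so that the following holds. Let $\psi,\psi^0\in\mathcal P_k$ have active sets inside $A$, with $|A|\le2s$. Let $I'\subset I$ be intervals with $|I'|\gtrsim|I|=h$. Let $\chi(\theta)$ have derivatives $\lesssim1$ through order $2k$. Let $P_u(\theta)$ be a polynomial of bounded degree whose coefficients are $O(B)$ and $O(B/h)$-Lipschitz in $u\in I'$. Put*
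$$H(u)=\int\chi P_u\,d(G_u-G_u^0),\qquad\sigma(I)=h^{-1}\|M(\cdot\,;\psi)-M(\cdot\,;\psi^0)\|_I.$$
*Then, for every $g$ of Hölder norm $\lesssim1$,*
$$\Big|h^{-1}\int_{I'}H\Big|\lesssim B\sigma(I),\tag{A.2}$$
$$\sup_I|g|\lesssim h^\alpha+B\sigma(I)+\sup_{I'}|g-H|.\tag{A.3}$$

*Proof.* We use the Newton form of Kergin interpolation (Micchelli, 1980). For a function $R\in C^r$ on a convex set containing $w_0,\dots,w_r$,
$$R(w_r)=\sum_{i=0}^r\int_{\Sigma_i}D^iR(\lambda_0w_0+\dots+\lambda_iw_i)[w_r-w_0,\dots,w_r-w_{i-1}]\,d\lambda,$$
where $\Sigma_i$ is the standard simplex and $d\lambda=d\lambda_1\cdots d\lambda_i$.

List the atoms of both models as $w$, with entries in $[-L,L]^A\times\Phi$. The lists allowed by (M2) form a compact set. Fix one list $w^*$ and group the indices whose entries coincide in $w^*$. Each group has at most $2k$ members.

For $w$ near $w^*$, enumerate the entries of a group as $w_0,\dots,w_r$. Associate with the group the functionals
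$$\Lambda(R;w)=\int_{\Sigma_{|\kappa|}}\partial^\kappa R(\lambda_0w_0+\dots+\lambda_{|\kappa|}w_{|\kappa|})\,d\lambda,\qquad|\kappa|\le r.$$
If the functionals of all groups vanish, the Newton formula shows that $R$ vanishes at every entry of $w$.

At $w^*$, these functionals are nonzero multiples of derivatives of order at most $2k-1$ at distinct points. A continuous function with zero integral over every dyadic cube is zero. Hence (SI) provides finitely many $F_a$ for which the square matrix $\{\Lambda(F_a;w^*)\}$ is invertible.

The inverse remains bounded and Lipschitz near $w^*$. So, for $R$ with derivatives $\lesssim1$ through order $2k$, there are bounded Lipschitz functions $c_a(w)$ such that
$$R(w_i)=\sum_ac_a(w)F_a(w_i)\quad\text{for every entry }w_i.$$
A finite cover and a Lipschitz partition of unity extend this identity to all allowed lists. Take the union of the $F_a$ over the cover and over the finitely many pairs of orders.

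Apply the identity to $\chi$ times each monomial. Since $w(u)$ is Lipschitz,
$$H(u)=\sum_a\tilde c_a(u)\{M_a(u;\psi)-M_a(u;\psi^0)\},$$
where each $\tilde c_a$ has supremum and total variation $\lesssim B$ on $I'$. Integration by parts proves (A.2). For (A.3), apply (A.2) to $P_u\cdot\{(u-u_I)/h\}^r$ and use Lemma 1. ∎

LEMMA 4: *Assume (SI) and (R1). If $\psi^0\in\mathcal P_k$, then $P(\psi^0\notin\mathcal C_1)\le e^{-z}/2$. If $\psi^0\in\mathcal P_{k,m}$, then $P\{\psi^0\notin\mathcal C_2(S^0)\}\le e^{-z}/2$.*

*Proof.* Fix $A\supset S^0$ with $|A|\le2s$. A cell has volume $V\gtrsim(\zeta/n)^{3/4}$. By (R1) and Bernstein's inequality, it contains $O(nV)$ observations, and the Gram matrix of the rescaled monomials has smallest eigenvalue $\gtrsim nV$. The exceptional probability is at most $K\exp(-n^{1/4}\zeta^{3/4}/K)$.

There are $O(n)$ cells. Step 1 involves at most $(d+1)^{2s}$ sets $A$, and Step 2 involves only $S^0$. Since $\log d\le\varepsilon n$, the total exceptional probability in either step is at most $n^{-2}\le e^{-z}/4$. Condition on a design outside this event.

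The integral of the fit over a cell is a linear combination of the indicators with weights $O(1/n)$, and it is exact for polynomials of degree less than $4s$. On the cell, $P(Y\le y_a\mid U,X)$ is within $O\{(\zeta/n)^{1/2}\}$ of such a polynomial in $X_A$. Thus $\widehat M_a(u)$ has conditional bias $O\{(\zeta/n)^{1/2}\}$, uniformly in $u$.

The centred integral over a dyadic interval $J$ has $O(n|J|)$ independent terms of size $O(1/n)$. Its partial integrals are linear between cell boundaries. Hoeffding's maximal inequality therefore gives
$$D_{A,\psi^0}(J)\le K(|J|\zeta+N_J),\qquad Ee^{N_J}\le2,$$
with $N_J\ge0$ conditionally independent over disjoint intervals.

For a disjoint family $\mathcal J$, Chernoff's bound gives
$$P\Big[\sum_{J\in\mathcal J}\{N_J-2\log(e/|J|)\}>x\Big]\le e^{-x}\prod_{J\in\mathcal J}|J|^2.$$
The sum over all families is at most $e^{-x}\prod_J(1+|J|^2)\le e^{2-x}$. Taking $x$ to be a large multiple of $z+\log d$ and summing over $A$ proves the first claim.

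For any fixed $K'$ and large enough $K_0$, the conditional probability that (4) fails is at most
$$2e^{-K'z}\sum_{|I|\le\tau}\frac{|I|^2}{\{\tau+T(I)^{1/m}\}^2}\le2e^{-K'z}\sum_{\text{dyadic }h\le\tau}h\int_0^1\frac{du}{(\tau+\delta^{1/m})^2}\lesssim e^{-K'z},$$
by Lemma 2(a). A large $K'$ proves the second claim. ∎

### Proof of Theorem 1

Suppose $\psi^0\in\mathcal C_1$. Take any $\psi\in\mathcal C_1$, put $A=S(\psi)\cup S^0$, and let $l\in S^0\setminus S(\psi)$. We bound $\|\beta_{jl}^0\|_2^2$ by a constant times the stated rate, for every $j$. For large $K$ this contradicts the signal condition. Every member of $\mathcal C_1$ then has an active set containing $S^0$, so $\widehat S=S^0$.

(i) Write $\beta_l$ for the coordinate function on $\theta$. It vanishes at every atom of $\psi$. Applying (A.2) with $\chi=1$ and $P_u=\beta_l^2$, and then (3) for both models, gives
$$\int_J(\beta_{jl}^0)^2\lesssim|J|\sigma(J)\lesssim\big[|J|\{z+\log d+\log(e/|J|)\}/n\big]^{1/2}.\tag{A.4}$$
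Take $J=[0,1]$.

(ii) Let $J$ be dyadic with length $h\ge\ell$. On the subinterval provided by Lemma 2(b), use $\chi=1$ and
$$P_u(\theta)=\beta_l\prod_{i\ne j}\frac{(\theta-\theta_i^0)^\top(\theta_j^0-\theta_i^0)}{|\theta_j^0-\theta_i^0|^2}.$$
Then $H=-\pi_j^0\beta_{jl}^0$. By (M2), at most $k-1$ indices $i$ have $T_{ij}(J)<c/2$. Lemma 2(b) therefore allows $B=T(J)^{-(k-1)}$, and (A.3) gives
$$\int_J(\beta_{jl}^0)^2\lesssim h^{2\alpha+1}+T(J)^{-(2k-2)}h\sigma(J)^2.\tag{A.5}$$

Put $\tau_1=\{\log(dn)/n\}^{1/(2\gamma+2\mu+1)}$. Starting from $[0,1]$, bisect an interval as long as
$$h>\ell,\qquad h^{2\alpha+1}T(J)^{2k-2}>\log n/n,\qquad T(J)>\tau_1^m.$$
By Lemma 2(b), every terminal interval has $T(J)\gtrsim\tau_1^m$ and $h^{2\alpha+1}T(J)^{2k-2}\gtrsim\log n/n$.

Apply (3), for each model, to the terminal intervals whose summands are positive. This gives $nh\sigma(J)^2\lesssim\log n+e_J$, where $e_J\ge0$ and $\sum e_J\lesssim\log(dn)$. By (A.5), any family $\mathcal J$ of terminal intervals satisfies
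$$\sum_{J\in\mathcal J}\int_J(\beta_{jl}^0)^2\lesssim\sum_{J\in\mathcal J}|J|^{2\alpha+1}+\tau_1^{-2\mu}\frac{\log(dn)}n=\sum_{J\in\mathcal J}|J|^{2\alpha+1}+\tau_1^{2\gamma+1}.$$

Intervals stopped by the first rule contribute at most $\ell^{2\alpha}\lesssim\tau_1^{2\gamma+1}$ to the last sum. Those stopped by the second contribute $O(\xi_n)$, by Lemma 2(c).

The remaining intervals lie in $\{\delta\le\tau_1^m\}$, which is covered by $O(1)$ dyadic intervals of length $\asymp\tau_1$. If $\gamma=\alpha$, they contribute $O(\tau_1^{2\alpha+1})$. If $\gamma=\mu$, apply (A.4) to the covering intervals instead. The integral over them is $\lesssim\{\tau_1\log(dn)/n\}^{1/2}=\tau_1^{2\mu+1}$.

Altogether, $\|\beta_{jl}^0\|_2^2\lesssim\tau_1^{2\gamma+1}+\xi_n\lesssim a_n+\xi_n$. ∎

### Proof of Theorem 2

By Theorem 1(ii), (A.1) and Lemma 4, with probability at least $1-e^{-z}$ we have $\widehat S=S^0$ and $\psi^0\in\mathcal C_2(S^0)$. Work on this event, and take any $\psi\in\mathcal C_2(S^0)$. We show that $C=C^0$ and that, after relabelling,
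$$\max_j\|\theta_j-\theta_j^0\|_2^2\lesssim b_n.\tag{A.6}$$

**Step 1: order and labels.** Let $I$ be dyadic with length in $(\tau/2,\tau]$. By (4), (A.1) and $\alpha>m$,
$$\sigma(I)\lesssim\tau^{\alpha+m(2k-1)}\sqrt{\log n}=o(\tau^{2km}).$$
Use (A.2) with $\chi=1$, $B=1$ and $P_u(\theta)=\prod_i|\theta-\theta_i^0(u)|^2$. This polynomial vanishes at the true atoms, and (M2) gives $P_u(\theta)\gtrsim\min_i|\theta-\theta_i^0(u)|^{2k}$. Hence, for every $j$,
$$|I|^{-1}\int_I\min_i|\theta_j-\theta_i^0|^{2k}=o(\tau^{2km}).$$

By Markov's inequality, some $i=i(j,I)$ has $|\theta_j-\theta_i^0|=o(\tau^m)$ on a subset of $I$ of measure at least $|I|/(2\bar C)$. Lemma 1 yields
$$\sup_I|(\theta_j-\theta_i^0)^{(r)}|=o(\tau^{m-r}),\qquad0\le r\le m.$$
Condition (M3) for $\psi$ makes $j\mapsto i(j,I)$ injective. Exchanging the two models shows that $C=C^0$. Condition (M3) for $\psi^0$, at the common endpoint of adjacent intervals, shows that $i(j,I)$ does not depend on $I$. After one relabelling,
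$$\max_j\sup_{[0,1]}|\theta_j-\theta_j^0|=o(\tau^m).\tag{A.7}$$
This proves (A.6) when $b_n=\tau^{2m}$. In Steps 2 and 3, assume that $k\ge2$ and $\psi^0$ is balanced.

**Step 2: two local inequalities.** Fix $I$ as above and a component $j_0$. If no other true atom is at distance less than $c^2/16$ from $\theta_{j_0}^0$ at $u_I$, let $\mathcal G=\{j_0\}$. Otherwise, let $\mathcal G$ index the atoms at distance less than $c/2$ from it at $u_I$. By (M4), these are within $c/16$, so $|\mathcal G|\le k$. Again by (M4), all pairwise distances in $\mathcal G$ are comparable at each $u\in I$.

By (A.7), there is a cutoff $\chi$ with bounded derivatives that, throughout $I$, equals one at both models' atoms in $\mathcal G$ and zero at all their other atoms.

For dyadic $J\subset I$ of length $h\ge\ell$, let $t=t(J)$ be the smallest $T_{ii'}(J)$ within $\mathcal G$, with $t=1$ for a singleton. Then $T(J)\le t\le1$. By (4) and (A.7),
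$$nh\,\sigma(J)^2\lesssim z+\log\{(\tau+t^{1/m})/h\}\lesssim\log n.\tag{A.8}$$
Put
$$E(J)=\max_{i\in\mathcal G}\sup_J|\theta_i-\theta_i^0|,\qquad\Pi(J)=\max_{i\in\mathcal G}\sup_J|\pi_i-\pi_i^0|.$$
We claim that, if $E(J)\le\varepsilon_0t$ for a small constant $\varepsilon_0$, then
$$\Pi(J)\lesssim h^\alpha+t^{-(2k-1)}\sigma(J),\tag{A.9}$$
$$E(J)\lesssim h^\alpha+t^{-(k-1)}\sigma(J)+t\,\Pi(J).\tag{A.10}$$

Fix $j\in\mathcal G$. For $i\in\mathcal G$, set $w_i=(\theta_i^0-\theta_j^0)/t$ and $\tilde w_i=(\theta_i-\theta_j^0)/t$. On the subinterval $J'$ from Lemma 2(b), the $w_i$ are bounded and separated by a constant. Also $w_j=0$ and $|\tilde w_i-w_i|\le\varepsilon_0$. By Lemmas 1 and 2(b), all these vectors are $O(1/h)$-Lipschitz in $u$.

Define
$$Q_0(w)=\prod_{i\in\mathcal G\setminus\{j\}}\Big(1-\frac{w^\top w_i}{|w_i|^2}\Big)\Big(1-\frac{w^\top\tilde w_i}{|\tilde w_i|^2}\Big),$$
$$Q_1(w)=Q_0(w)\Big\{1+w^\top\int_0^1\nabla(1/Q_0)(\lambda\tilde w_j)\,d\lambda\Big\}.$$
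For small $\varepsilon_0$, $Q_0\ge1/2$ on the segment from $0$ to $\tilde w_j$. The polynomial $Q_1$ has degree at most $2k-1$, and its coefficients are bounded and $O(1/h)$-Lipschitz. It equals one at $w_j$ and $\tilde w_j$, and zero at the other $w_i$ and $\tilde w_i$. Thus $P_u(\theta)=Q_1\{(\theta-\theta_j^0)/t\}$ gives $H=\pi_j-\pi_j^0$ with $B=t^{-(2k-1)}$. Now (A.3) proves (A.9).

Next choose a unit vector $v$ with $|v^\top(w_i-w_{i'})|\gtrsim1$ for all $i\ne i'$ in $\mathcal G$. It exists at any one point of $J'$, because boundedly many thin bands cannot cover the sphere. It works throughout $J'$ after shortening $J'$ by a constant factor.

Let $\mathcal L_i$ be the Lagrange polynomials for the nodes $v^\top w_i$. For a unit vector $e$, put
$$Q_2(w)=(e^\top w)\mathcal L_j(v^\top w)-\sum_{i\in\mathcal G}(e^\top w_i)\mathcal L_j'(v^\top w_i)\int_0^{v^\top w}\mathcal L_i(\lambda)\,d\lambda.$$
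This polynomial has degree at most $k$, its coefficients are bounded and $O(1/h)$-Lipschitz, and $\nabla Q_2(w_i)=1\{i=j\}e$. For $P_u(\theta)=tQ_2\{(\theta-\theta_j^0)/t\}$ we may take $B=t^{-(k-1)}$. Taylor's formula gives
$$H=\pi_j^0\,e^\top(\theta_j-\theta_j^0)+O\{E(J)^2/t+t\,\Pi(J)\}.$$
Apply (A.3) and maximize over $j$ and $e$. Absorbing $E(J)^2/t\le\varepsilon_0E(J)$ into the left side proves (A.10).

**Step 3: descent through the scales.** At $J=I$, (A.7) and $t(I)\gtrsim\tau^m$ give $E(I)=o\{t(I)\}$. Then (A.1), (A.8) and (A.9) give $\Pi(I)\lesssim\tau^\alpha$.

Starting from $I$, bisect as long as $h^{2\alpha+1}t^{2k-2}>\log n/n$. This inequality holds at $I$. By Lemma 2(b), every interval reached has $h^{2\alpha+1}t^{2k-2}\gtrsim\log n/n$, and hence $h\ge\ell$.

If a reached interval satisfies $E(J)\le\varepsilon_0t$, then (A.8) and (A.10) give
$$E(J)\lesssim h^\alpha+t\,\Pi(J)\lesssim t(\tau^{\alpha-m}+\tau^\alpha)=o(t).\tag{A.11}$$
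Its children have comparable $t$, so they also satisfy $E\le\varepsilon_0t$. By induction, (A.9)–(A.11) hold at every interval reached, with the same constants.

Let $J$ be terminal and put $x=t(J)/\tau^m$. We claim that
$$t(J)\,\Pi(J)\lesssim\tau^{\alpha+m}/(1+x).\tag{A.12}$$
For $x\le1$ this follows from $\Pi(J)\le\Pi(I)\lesssim\tau^\alpha$. For $x>1$, the stopping rule and (A.1) give
$$(h/\tau)^{2\alpha+1}\le\tau^{2mk}x^{-(2k-2)}\log n\le x^{-4-2/\alpha}.$$
The last step uses $x\le\tau^{-m}$ and $2k\ge4>2+2/\alpha$. Thus $J$ or one of its ancestors, say $J^*$, has length $\asymp\tau x^{-2/\alpha}$.

Put $x_*=t(J^*)/\tau^m\ge x$. By (A.1), (A.8) and (A.9),
$$\Pi(J)\le\Pi(J^*)\lesssim\tau^\alpha x^{-2}+\tau^\alpha x_*^{-(2k-1)}x^{1/\alpha}\sqrt{\log(ex_*)}\lesssim\tau^\alpha x^{-2},$$
because $2k-1\ge3$ and $\alpha>1$. This proves (A.12).

Now sum over all terminal intervals in all the intervals $I$. Since $t(J)\ge T(J)\ge\delta$ on $J$, (A.11), (A.12) and Lemma 2(a),(c) give
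$$\|\theta_{j_0}-\theta_{j_0}^0\|_2^2\lesssim\sum_J|J|^{2\alpha+1}+\tau^{2\alpha+2m}\int_0^1(1+\delta/\tau^m)^{-2}du\lesssim\xi_n+\tau^{2\alpha+2m+1}.$$
Together with (A.1), this proves (A.6).

**Step 4: parts (i) and (ii).** By (6) and (A.6), every $\psi\in\mathcal C_2(S^0)$ has $S_j\supset S_j^0$ for all $j$, after relabelling. The true model belongs to this set. The minimizers of $\sum_j|S_j|$ are therefore exactly its members with the true pattern. This proves (i) and (ii).

**Step 5: part (iii).** By (A.7), the atoms of $\widehat\psi(u_0)$ are within $o(\tau^m)$ of the true ones. Since $\delta(u_0)>0$ is fixed, we may apply (A.3) on the dyadic interval of Step 1 containing $u_0$, with $P_u=1$ and a fixed cutoff around $\theta_j^0(u_0)$. This gives $|\widehat\pi_j(u_0)-\pi_j^0(u_0)|=O(\tau^\alpha)$. So, with probability tending to one, (5) is the local likelihood of the true submodel, and its search ball is centred within $o(1/\log n)$ of $\vartheta^0$.

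By (R2), the gradient of (5) at $\vartheta^0$ has mean
$$\tfrac12h_n^2\,\Gamma''(u_0)\int v^2W(v)\,dv+o(h_n^2)$$
and covariance $(nh_n)^{-1}\{p_U(u_0)\mathcal I\int W^2+o(1)\}$. The third-moment bound gives Lyapunov's condition.

The law of large numbers and the envelope show that the Hessian is $-p_U(u_0)\mathcal I+o_p(1)$, uniformly on the search ball. Thus (5) is strictly concave there with probability tending to one. Its maximizer is within $O_p\{(nh_n)^{-1/2}\}=o_p(1/\log n)$ of $\vartheta^0$, and hence is interior. Taylor expansion of the score equation proves (iii). ∎

### Proof of Theorem 3

We use the following form of the standard testing bounds (Tsybakov, 2009, Theorems 2.2 and 2.5). There is an absolute $\varepsilon_1>0$ such that, if $N\ge1$ and
$$\mathrm{KL}(P_i\|P_0)\le\varepsilon_1\log(N+1),\qquad1\le i\le N,$$
then every test among $P_0,\dots,P_N$ errs with probability at least $1/3$ under one of them.

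All models below have $\phi_j\equiv\phi_*$, which we suppress. Each null density is at least $f(y;0)/k$. Differences of densities are measured in $L_2\{d\nu/f(y;0)\}$, where (R3) and Minkowski's inequality bound the Taylor remainders. Since $\mathrm{KL}\le\chi^2$, the divergence of the sample is at most $kn$ times the mean squared difference. Let $\epsilon>0$ be a small constant.

(i) Take the null $\beta=0$ with one component. Alternative $l\in\{1,\dots,d\}$ has two equally weighted components with $\beta_{1l}=-\beta_{2l}=a$ and all other coefficients zero. The first-order terms cancel, so the divergence is $O(na^4)$. Choose $a^4=\epsilon\log d/n$.

(ii) Put $v=u-1/2$. The null has $k$ components with weights $1/k$ and $\beta_{j1}(u)=(j-1)v^m$. Its other coefficients vanish, so $S_1=\emptyset$. Let $g$ be a nonzero smooth function supported in $[1,2]$. We treat the two terms of (1) separately.

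*First term.* Put
$$h=(\log d/n)^{1/(2\gamma+2\mu+1)},\qquad\omega(u)=\epsilon h^\gamma g(v/h),\qquad q_j=(-1)^j\binom{k-1}{j-1}.$$
For $l=2,\dots,d$, alternative $l$ adds the coefficients $\beta_{jl}=q_j\omega$. We have $\sum_jq_j(j-1)^r=0$ for $r\le k-2$. The density therefore changes by
$$\frac{X_l\omega}k\sum_jq_j\,\partial_\eta f\{y;(j-1)v^mX_1\}+O(\omega^2)=O(|\omega||v|^\mu+\omega^2)=O(\epsilon h^{\gamma+\mu}),$$
where we used $\gamma\ge\mu$. The change is confined to a $u$-interval of length $h$, so the divergence is $O(\epsilon^2\log d)$. The $d$ hypotheses have different active sets, and the new coefficients have squared norm $\asymp\epsilon^2h^{2\gamma+1}=\epsilon^2a_n$.

*Second term.* Consider the moments $\sum_jp_jb_j^r$, $0\le r\le2k-1$, at $p_j=1/k$ and $b_j=j-1$. Their Jacobian in $(p,b)$ is a confluent Vandermonde matrix up to nonzero column factors, so it is nonsingular. Hence there is a smooth path $\{p(\lambda),b(\lambda)\}$ through this point that fixes the moments of order at most $2k-2$ and increases the last by $\lambda$.

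Differentiating $\sum_jp_j(\lambda)Q\{b_j(\lambda)\}$ at zero, for $Q(b)=b\prod_{i=1}^{k-1}(b-i)^2$, gives $b_1'(0)\{(k-1)!\}^2/k=1$. In particular, $b_1'(0)\ne0$.

Now put $h=n^{-1/(2\alpha+2m+4\mu+1)}$ and $\omega(u)=\epsilon h^\alpha g(v/h)$. The alternative is
$$\pi_j(u)=p_j\{\omega(u)\},\qquad\beta_{j1}(u)=v^mb_j\{\omega(u)\}.$$
Its pattern differs from that of the null, because $\|\beta_{11}\|_2^2\asymp\epsilon^2h^{2\alpha+2m+1}$.

Let $R(b)$ be $f(y;X_1v^mb)$ minus its Taylor polynomial at $b=0$ of degree $2k-2$. Both $R$ and $R'$ are $O(|v|^{m(2k-1)})$. Since the lower moments are fixed, the derivative of the mixture density along the path is
$$\sum_j\{p_j'R(b_j)+p_jb_j'R'(b_j)\}=O(|v|^{m(2k-1)}).$$
The divergence is therefore $O(n\epsilon^2h^{2\alpha+2m(2k-1)+1})=O(\epsilon^2)$.

In both constructions the perturbations have Hölder norm $O(\epsilon)$, so (M1) and (M3) hold. Condition (M2) is empty for order $k$. All pairwise distances are comparable to $|v|^m$, so (M4) holds. Using the construction with the larger signal proves (ii).

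(iii) Let $r=\lceil\alpha\rceil$, $g_1=(-v)_+^r$ and $g_2=v_+^r$. Both functions have bounded Hölder norm. Consider two equally weighted components on the first two covariates, with
$$\beta_1=(g_1,g_2),\ \beta_2=(0,0)\qquad\text{or}\qquad\beta_1=(g_1,0),\ \beta_2=(0,g_2).$$
The two models have the same mixing measure at every $u$, and both have gap $|v|^r$. Their patterns are $\{\{1,2\},\emptyset\}$ and $\{\{1\},\{2\}\}$. ∎
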